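\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\bf Proof.}}{\hfill$\blacksquare$\par}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\Rt}{R_{\rm tan}}
\newcommand{\Rs}{R_{\rm sec}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf e}

\title{\LARGE\bf Order-Optimal Co-Design of Event-Triggered Extremum Seeking\\ under Varying Polytopic Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to absolute constants, the worst-case number of transmissions that extremum seeking needs per decade of accuracy when the Hessian varies arbitrarily in a known polytope of positive definite matrices. All deterministic causal controllers and triggers with a zero-order hold are allowed, and the two standard polytopic models of the average loop are treated. Let $n$ be the number of inputs, $N$ the number of vertices, and $\kappa$ the ratio of the curvature bounds. For the tangent model, which LMI co-design certifies, the answer is $\Theta(\min\{\kappa,N\sqrt\kappa\})$ when $n\ge2$, $N\ge4$ and $\kappa\ge128$. A memoryless nonlinear gain and a static trigger, built from a Minkowski sum of ellipsoids, achieve $\mathcal O(N\sqrt\kappa)$ on every such polytope. Time-triggered designs and designs with a quadratic Lyapunov function can need order $\kappa$ already for four vertices. For the secant model, which keeps the optimizer fixed, the answer is $\Theta(\min\{n,N\})$ when this minimum is at least $21$ and $\kappa$ is polynomially large in it. Both upper bounds cover all nonlinear maps with Hessians in the polytope, while the lower bounds use time variation. The memoryless design is also realized from output measurements, with semi-global practical convergence and no Zeno behavior.
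\end{abstract}

\section{INTRODUCTION}
Extremum seeking (ES) finds the optimizer of an unknown map by perturbing its input and demodulating its output \cite{KW}. When the loop is closed over a network, every control update costs a transmission. Event-triggered control saves transmissions by letting the measurements decide when to update \cite{AB,Tab}.

The two techniques have been combined in gradient-based \cite{R1}, Newton-based \cite{R2}, discrete-time \cite{R3} and small-gain \cite{R4} schemes. Following the co-design approach of event-triggered control \cite{Abd}, Luo, Coutinho, Rodrigues, Oliveira and Krsti\'c \cite{Luo} place the Hessian in a known polytope and compute a constant gain and a quadratic trigger together from linear matrix inequalities (LMIs). Their numerical study suggests that better curvature knowledge buys less communication. These works give sufficient conditions for particular architectures. They leave open how much communication a polytope requires, and which co-design attains that amount.

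Optimization theory gives partial answers. For a fixed convex map with $n$ inputs and condition number $\kappa$, one decade of accuracy takes $\mathcal O(\sqrt\kappa)$ gradients with momentum \cite{Nes} and asymptotically $\mathcal O(n)$ with the center-of-gravity method \cite{Lev,New}. Lower bounds are in \cite{NY}. Under sector-type conditions, no acceleration is possible in high dimension \cite{GE}. None of these bounds uses the number of vertices. Linear or conic structure reduces the number of matrix-vector products needed to learn one constant matrix \cite{Ams,Jam}, but the Hessian of a nonlinear map changes along the trajectory.

This paper solves the co-design problem, up to absolute constants in the worst case, for the two usual polytopic models of the average loop. In both, the Hessian varies arbitrarily in a positive definite polytope with $N$ vertices and size $\kappa$. The cost of a design is its asymptotic number of transmissions per factor $e$ of accuracy.
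\begin{itemize}
\item In the \emph{tangent model} $\dot G=H(t)u$, which the LMIs of \cite{Luo} certify, an explicit memoryless co-design has cost at most $N\sqrt\kappa$ (Theorem~\ref{th:avg}). A variant works in the dithered loop, down to any prescribed accuracy (Theorem~\ref{th:real}).
\item For $n\ge2$, $N\ge4$ and $\kappa\ge128$, the optimal worst-case cost in this model is $\Theta(\min\{\kappa,N\sqrt\kappa\})$ (Theorem~\ref{th:tan}). In general the square root is out of reach of time-triggered designs and of quadratic Lyapunov functions, whatever the gain (Proposition~\ref{pr:bar}).
\item In the \emph{secant model} $G=H(t)\tilde\theta$, a controller with memory has cost at most $2.2\min\{n,N\}$, however large the polytope. This order is optimal when $\min\{n,N\}\ge21$ and $\kappa\ge\min\{n,N\}^{16}$ (Theorem~\ref{th:sec}). With few vertices, the upper bound improves on both classical rates above, also for fixed convex maps.
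\end{itemize}

Several ingredients are borrowed. Nonquadratic Lyapunov functions are classical in robust control \cite{Bla}, including those given by convex hulls of ellipsoids \cite{HL}. Transmitting when a Lyapunov function has dropped by a fixed factor comes from \cite{VMB}; see also \cite{PM}. The new element of the memoryless design is a Minkowski \emph{sum} of ellipsoids, chosen so that each vertex shrinks its own summand.

\emph{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ are the sum and maximum norms. The coordinate vectors are $\be_l$, the convex hull is $\mathrm{co}$, and $\preceq$ is the semidefinite order. Constants hidden in $\Theta(\cdot)$ are absolute.

\section{Problem Formulation}

\subsection{Static Map and Gradient Estimate}
The measured output is $y(t)=Q(\theta(t))$, with $\theta(t)\in\R^n$. Only minimization is discussed, since maximization follows by changing the sign of $Q$.

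\begin{assumption}\label{as:map}
The map $Q$ is $C^2$ and, for every $\theta$,
\[
\nabla^2Q(\theta)\in\cH=\mathrm{co}\{H_1,\dots,H_N\},
\]
where the symmetric matrices $H_i\succ0$ are known.
\end{assumption}

Thus $Q$ has a unique minimizer $\theta^*$. The polytope has \emph{size at most $\kappa$} if $H_0\preceq H_i\preceq\kappa H_0$ for some $H_0\succ0$ and all $i$. Let $\mathcal P(n,N,\kappa)$ be the family of such polytopes of $n\times n$ matrices with at most $N$ vertices.

The input is $\theta=\hat\theta+S$, where $\dot{\hat\theta}=u$. The probing and demodulation signals have entries
\[
S_i(t)=a\sin(\omega_i'\omega t),\qquad M_i(t)=\tfrac2a\sin(\omega_i'\omega t),
\]
with distinct positive integers $\omega_i'$. Put $T=2\pi/\omega$, $\tilde\theta=\hat\theta-\theta^*$ and $G=\nabla Q(\hat\theta)$. The gradient is estimated with a moving average, as in \cite{Har}:
\begin{equation}\label{eq:Ghat}
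\hat G(t)=\frac1T\int_{t-T}^tM(s)y(s)\,ds .
\end{equation}
On $[-T,0]$ the dither runs and $u=0$.

\subsection{Average Closed-Loop Models}
In the average loop, $G$ replaces $\hat G$. There are two standard ways to embed this loop in a polytopic system \cite{Boyd}:
\begin{align}
\text{tangent model:}\quad&\dot G(t)=H(t)u(t),\label{eq:tan}\\
\text{secant model:}\quad&G(t)=H(t)\tilde\theta(t),\quad\dot{\tilde\theta}=u.\label{eq:sec}
\end{align}
In both, $H(t)=\sum_i\alpha_i(t)H_i$, where $\alpha$ is an arbitrary measurable function with values in the unit simplex.

Every map in Assumption~\ref{as:map} generates solutions of both models. For \eqref{eq:tan}, take the Hessian at $\hat\theta(t)$. For \eqref{eq:sec}, take its mean over the segment from $\theta^*$ to $\hat\theta(t)$. Vertex LMIs with a common Lyapunov function $G^\top PG$, such as those of \cite[Lemma 1]{Luo}, certify all solutions of \eqref{eq:tan}. Model \eqref{eq:sec} also describes a quadratic map with a fixed optimizer and time-varying curvature.

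\subsection{Co-Designs and Their Cost}
A \emph{co-design} is a deterministic rule that selects transmission times $0=t_0<t_1<\cdots$ and values $u(t)=u_k$ on the \emph{holds} $[t_k,t_{k+1})$. It knows $\cH$ and $\hat\theta$, observes $G$ continuously, and may use unlimited memory. It is causal: if two signals $G$ agree on $[0,t]$, so do the transmission times in $[0,t]$ and the values chosen at them.

If $G(t_k)=0$, the co-design stops with $u=0$. On each solution of the model, all other holds must end, and transmissions must not accumulate. An endless hold could not make a nonzero $G$ converge to zero. A co-design is \emph{time-triggered} if $t_{k+1}$ is already chosen at $t_k$. This covers periodic and self-triggered sampling.

A co-design has \emph{cost at most $R$} if there is a constant $C$ such that every solution satisfies
\begin{equation}\label{eq:cost}
\|G(t_k)\|\le Ce^{-k/R}\|G(0)\|\quad\text{for all }k.
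\end{equation}
Relative accuracy $\eps$ then takes at most $R\ln(1/\eps)+\mathcal O(1)$ transmissions. Let $\Rt(\cH)$ and $\Rs(\cH)$ be the infima of the costs of all co-designs for \eqref{eq:tan} and \eqref{eq:sec}.

\section{Co-Design and Stability Analysis}
This section constructs the gain and the trigger. They are analyzed first on the tangent model and then on the dithered loop.

\subsection{Construction of the Gain}
Define a matrix $\Lambda$ with positive entries, and a scalar $\lambda$, by
\[
\Lambda_{ij}=\sqrt{\lambda_{\max}(H_i^{-1}H_j)},\qquad\lambda=\max_{i,j}\Lambda_{ij}^2 .
\]
Let $\rho$ be the Perron root of $\Lambda$, and let $w$ be a positive vector with $\Lambda w=\rho w$. For $\cH\in\mathcal P(n,N,\kappa)$, the row sums give
\begin{equation}\label{eq:rho}
1\le\rho\le N\sqrt\lambda\le N\sqrt\kappa .
\end{equation}
Introduce the norms
\[
h_i(q)=w_i\sqrt{q^\top H_iq},\qquad h(q)=\sum\nolimits_ih_i(q).
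\]
Since $q^\top H_jq\le\Lambda_{ij}^2\,q^\top H_iq$, the eigenvector equation yields
\begin{equation}\label{eq:share}
h(q)\le\rho\,h_i(q)\quad\text{for all $q$ and $i$.}
\end{equation}
The Lyapunov function is the dual norm
\begin{equation}\label{eq:V}
V(G)=\max\{q^\top G:\ h(q)\le1\}.
\end{equation}
Its unit ball is the Minkowski sum of the ellipsoids $\{w_iH_i^{1/2}x:\|x\|\le1\}$. For $G\ne0$, the second-order cone program \eqref{eq:V} has a unique maximizer $p=p(G)$, because the unit ball of $h$ is strictly convex. Given a decay rate $\eta>0$, set $\mathcal K(0)=0$ and
\begin{equation}\label{eq:K}
\mathcal K(G)=-\frac{\rho\eta\,V(G)}{\min_ib_i}\,p,\qquad b_i=\frac{h_i(p)}{w_i^2}.
\end{equation}
Finally, let $B=\rho^2\max_{i,j}(w_i/w_j)^2$.

\begin{lemma}\label{le:hold}
Let $G$ solve \eqref{eq:tan} with $u\equiv\mathcal K(G(0))$ and $V_0=V(G(0))>0$. Then $V(G(t))$ reaches $(1-1/\rho)V_0$ at a first time $t^\dagger\le1/(\rho\eta)$, and on $[0,t^\dagger]$
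\begin{equation}\label{eq:two}
(1-B\eta t)V_0\le V(G(t))\le(1-\eta t)V_0 .
\end{equation}
\end{lemma}
\begin{pf}
Let $p=p(G(0))$ and $g_i=\nabla h_i(p)=H_ip/b_i$. Then $p^\top g_i=h_i(p)$, and $q^\top g_i\le h_i(q)$ for all $q$ by the Cauchy--Schwarz inequality. The Lagrange condition for \eqref{eq:V} makes $G(0)$ a multiple of $\sum_ig_i$. Multiplying by $p^\top$ and using $h(p)=1$ gives $G(0)=V_0\sum_ig_i$.

Each velocity $H_iu$ is a negative multiple of $g_i$. Hence
\[
G(t)=V_0\sum_i(1-s_i(t))g_i,\quad
s_i(t)=\frac{\rho\eta\,b_i}{\min_jb_j}\int_0^t\!\alpha_i .
\]
Put $s=\sum_is_i$. By \eqref{eq:share}, $1/\rho\le h_i(p)\le1$, so
\[
\rho\eta t\le s(t)\le B\eta t .
\]
As long as $s\le1$, all coefficients $1-s_i$ are nonnegative. For every $q$ with $h(q)=1$, \eqref{eq:share} then gives
\[
q^\top G(t)\le V_0\sum\nolimits_i(1-s_i)h_i(q)\le V_0(1-s/\rho).
\]
Thus $V(G(t))\le V_0(1-s/\rho)$. Also $V(G(t))\ge p^\top G(t)\ge V_0(1-s)$. The function $s$ reaches $1$ by time $1/(\rho\eta)$, and $t^\dagger$ comes no later. The bounds on $s$ give \eqref{eq:two}.
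\end{pf}

\subsection{Stability and Convergence}
Lemma~\ref{le:hold} leads to the static co-design
\begin{equation}\label{eq:design}
\begin{aligned}
u_k&=\mathcal K(G(t_k)),\\
t_{k+1}&=\inf\{t>t_k:V(G(t))\le(1-\tfrac1\rho)V(G(t_k))\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:avg}
Let $\cH\in\mathcal P(n,N,\kappa)$ and $\eta>0$. Under \eqref{eq:design}, every solution of \eqref{eq:tan} satisfies
\begin{align*}
V(G(t))&\le e^{-\eta t}V(G(0)),\\
V(G(t_k))&=(1-1/\rho)^kV(G(0)),
\end{align*}
and every hold lasts at least $1/(B\rho\eta)$. In particular, the cost is at most $\rho\le N\sqrt\kappa$.
\end{theorem}
\begin{pf}
Apply Lemma~\ref{le:hold} to each hold, whose length is $t^\dagger$, and use $1-x\le e^{-x}$. The bound on the length follows from the left side of \eqref{eq:two}. Since $V$ is a norm, \eqref{eq:cost} holds with $R=\rho$.
\end{pf}

For the dithered loop, fix an accuracy $\eps>0$ and write $\hat V_k=V(\hat G(t_k))$. If $\hat V_k\le\eps$, set $u=0$ and stop transmitting. This dead zone plays the role of the trigger offset in \cite{R4}. Otherwise use
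\begin{equation}\label{eq:real}
\begin{aligned}
u_k&=\mathcal K(\hat G(t_k)),\\
t_{k+1}&=\inf\{t>t_k:V(\hat G(t))\le(1-\tfrac1{2\rho})\hat V_k\}.
\end{aligned}
\end{equation}

\begin{theorem}\label{th:real}
There is $c>0$, depending only on $\cH$, with the following property. Given $\eta>0$, $\Delta\ge\eps>0$ and $0<a\le c\eps$, let $\omega$ be sufficiently large. Then, for every map satisfying Assumption~\ref{as:map} and every initial condition with $V(G(0))\le\Delta$, the loop \eqref{eq:Ghat}, \eqref{eq:real} makes at most
\begin{equation}\label{eq:count}
2+2\rho\ln(2\Delta/\eps)
\end{equation}
transmissions. They are at least $1/(4B\rho\eta)$ apart, and
\begin{equation}\label{eq:conv}
V(G(t))\le2e^{-\eta t/2}V(G(0))+2\eps,\qquad t\ge0.
\end{equation}
Consequently, with $C$ depending only on $\cH$,
\[
\|\theta(t)-\theta^*\|\le C\big(e^{-\eta t/2}\|\tilde\theta(0)\|+\eps\big).
\]
\end{theorem}
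\begin{pf}
Let $\bar h=\max_i\|H_i\|$ and $\chi=\eps/(8\rho)$. Let $U$ be the supremum of $\|\mathcal K\|$ on $\{V\le2\Delta\}$, which is finite by \eqref{eq:share}.

Over one period, $M$ has mean zero and $MS^\top$ has mean $I$. Expanding $Q$ about $\hat\theta(t)$ in \eqref{eq:Ghat} shows that, if $\|u\|\le U$ on $[t-T,t]$, then at time $t$
\[
\|\hat G-G\|\le\frac{2\sqrt n}{a}\Big[TU\|G\|+\frac{\bar h}2(a\sqrt n+TU)^2\Big].
\]
As $T\to0$, the right side tends to $\bar hn^{3/2}a$, uniformly for bounded $G$. Choose $c$, and then $\omega$, so that under this bound on $u$
\begin{equation}\label{eq:boot}
V(G(t))\le3\Delta\ \Longrightarrow\ V(\hat G(t)-G(t))\le\chi/2 .
\end{equation}
At $t=0$ this gives $\hat V_0\le V(G(0))+\chi\le2\Delta$. Since $\hat G$ is continuous, $\hat V_k=(1-\frac1{2\rho})^k\hat V_0$. This proves \eqref{eq:count}. It also shows that the solution exists for all time, with $\|u\|\le U$.

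Let $\bar t$ be the supremum of the times up to which $V(\hat G-G)\le\chi$. Consider the part before $\bar t$ of a hold with $\hat V_k>\eps$. There
\[
X(t)=\hat G(t_k)+G(t)-G(t_k)
\]
solves \eqref{eq:tan} with input $\mathcal K(X(t_k))$, and
\begin{equation}\label{eq:close}
V(X-\hat G)\le2\chi\le\hat V_k/(4\rho).
\end{equation}
So the trigger fires no later than the moment when $V(X)$ reaches $(1-1/\rho)\hat V_k$. Lemma~\ref{le:hold} therefore applies to $X$ and gives
\begin{equation}\label{eq:VG}
V(G(t))\le V(X(t))+\chi\le\hat V_k+\chi\le3\Delta .
\end{equation}
If the loop stops before $\bar t$, then $G$ is constant afterwards and $V(G)\le\eps+\chi$. By \eqref{eq:boot} and continuity, $\bar t=\infty$.

Each hold before the stop thus lasts at most $1/(\rho\eta)$. On the $k$-th hold $t\le(k+1)/(\rho\eta)$, so $\hat V_k\le2e^{-\eta t/2}\hat V_0$. With \eqref{eq:VG}, this proves \eqref{eq:conv}. By \eqref{eq:close}, an event requires $V(X)\le(1-\frac1{4\rho})\hat V_k$, and \eqref{eq:two} gives the stated spacing. The last claim follows from \eqref{eq:sec} and $\|S\|\le a\sqrt n$.
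\end{pf}

\section{Optimal Communication Cost}
This section compares upper bounds with lower bounds that hold for every co-design.

\subsection{Tangent Model}
Fix $\kappa\ge128$ and an integer $J\ge2$. Put $\delta=\sqrt{2/\kappa}\le1/8$, $\phi=\pi/J$, and, for $j\in\mathbb Z$,
\begin{gather*}
f_j=(\cos j\phi,\ \sin j\phi)^\top,\quad\nu_j=(-\sin j\phi,\ \cos j\phi)^\top,\\
H_j^\pm=(f_j\pm\delta\nu_j)(f_j\pm\delta\nu_j)^\top+\delta^2\nu_j\nu_j^\top .
\end{gather*}
These matrices are $J$-periodic in $j$, so their convex hull $\cH_J$ has at most $2J$ vertices. Each has trace $1+2\delta^2$ and determinant $\delta^2$. Its eigenvalues therefore lie in $[\delta^2/(1+2\delta^2),\,1+2\delta^2]$. This interval contains $1$, and the ratio of its endpoints is at most $2/\delta^2=\kappa$.

Whatever the input, the uncertainty can make $G$ move almost parallel to any chosen $f_j$.

\begin{lemma}\label{le:slide}
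For every $j$ and $u\in\R^2$, one of the vectors $H_j^\pm u$ is a multiple of $f_j+\xi\nu_j$ for some $|\xi|\le2\delta$.
\end{lemma}
\begin{pf}
In the basis $(f_j,\nu_j)$,
\[
H_j^\pm u=(u_1\pm\delta u_2,\ \pm\delta u_1+2\delta^2u_2).
\]
For one sign, the first entry has modulus $|u_1|+\delta|u_2|$. The modulus of the second is at most $2\delta$ times this number.
\end{pf}

\begin{theorem}\label{th:tan}
Let $n\ge2$, $N\ge4$, $\kappa\ge128$, and put $R^*=\min\{\kappa,N\sqrt\kappa\}$. Then
\[
\frac{R^*}{60}\le\sup_{\cH\in\mathcal P(n,N,\kappa)}\Rt(\cH)\le R^* .
\]
\end{theorem}
\begin{pf}
\emph{Upper bound.} Theorem~\ref{th:avg} gives $N\sqrt\kappa$. For the other term, sample with period $\tau$ and take $u_k=-\frac2{(\kappa+1)\tau}H_0^{-1}G(t_k)$. The mean of $H(t)$ over a hold lies between $H_0$ and $\kappa H_0$. Each hold therefore multiplies $\|H_0^{-1/2}G\|$ by at most $\frac{\kappa-1}{\kappa+1}\le e^{-2/\kappa}$.

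\emph{Lower bound.} First let $n=2$, and take $\cH_J$ with $J=\min\{\lfloor N/2\rfloor,\lfloor1/\delta\rfloor\}$. Consider the polygonal norm $W(G)=\max_j\nu_j^\top G$ and any co-design. At $t_k$, choose $j$ with $W(G(t_k))=\nu_j^\top G(t_k)$. Until the next transmission, let $H(t)$ be the vertex that Lemma~\ref{le:slide} provides for $j$ and $u_k$. By causality, this defines a closed-loop solution.

Divide by $W(G(t_k))$ and use the basis $(f_j,\nu_j)$. During the hold,
\[
G=(x,1)+\varsigma\ell\,(1,\xi),
\]
where $\varsigma=\pm1$ and $|\xi|\le2\delta$ are fixed, and $\ell\ge0$ depends on time. The neighboring normals $\nu_{j\pm1}$ have coordinates $(\mp\sin\phi,\cos\phi)$, so $|x|\sin\phi\le1-\cos\phi$. Testing $G$ against $(0,1)$ and $(\varsigma\sin\phi,\cos\phi)$ gives
\begin{align*}
W(G)&\ge1-2\delta\ell,\\
W(G)&\ge1-2(1-\cos\phi)+\ell(\sin\phi-2\delta\cos\phi).
\end{align*}
Combine these with weights $1-\vartheta$ and $\vartheta$, where
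\[
\vartheta=\frac{2\delta}{\sin\phi+2\delta(1-\cos\phi)} .
\]
Here $\vartheta\le1$, because $\sin\phi\ge2/J\ge2\delta$. The variable $\ell$ cancels, and
\[
W(G)\ge1-4\delta\tan(\phi/2)\ge1-8\delta/J\ge e^{-16\delta/J},
\]
since $8\delta/J\le1/2$. This holds wherever the trigger ends the hold. Hence the cost is at least $J/(16\delta)$. As $J\ge\min\{2N/5,\,8/(9\delta)\}$, it is at least $\min\{N\sqrt\kappa/57,\,\kappa/36\}$.

For $n>2$, use the vertices $\mathrm{diag}(H_j^\pm,I_{n-2})$ and apply the same argument to the first two coordinates.
\end{pf}

The square root requires both an event trigger and a nonquadratic certificate.

\begin{proposition}\label{pr:bar}
Consider the tangent model.

(i) On every polytope, every time-triggered co-design has cost at least $(\lambda-1)/2$.

(ii) On the planar polytope $\cH_2$, let a co-design make $G^\top PG$ nonincreasing along all solutions, for some fixed $P\succ0$. Then its cost is at least $\kappa/128$.
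\end{proposition}
\begin{pf}
(i) Choose $i,j$ and $q\ne0$ with $H_jq=\lambda H_iq$, and put $x=q^\top G(t_k)$. Once $u_k$ and $t_{k+1}$ are fixed, the vertex $H_i$ changes $x$ by some amount $s$, and $H_j$ changes it by $\lambda s$. Since $(\lambda-1)x=\lambda(x+s)-(x+\lambda s)$, one outcome has modulus at least $\frac{\lambda-1}{\lambda+1}|x|$. For $\lambda>1$, this factor is at least $e^{-2/(\lambda-1)}$.

(ii) For $J=2$, some $j$ satisfies $f_j^\top Pf_j\ge\nu_j^\top P\nu_j$. In the basis $(f_j,\nu_j)$, after scaling $P$,
\[
G^\top PG=X^2+sG_2^2,\qquad X=G_1+\beta G_2,
\]
with $|\beta|\le1$ and $0<s\le1$. Start from $X=0$, $G_2=1$, and use Lemma~\ref{le:slide} with this $j$ on every hold.

On a hold where $G$ moves, write $G=G(t_k)+\varsigma\ell(1,\xi)$ and differentiate in $\ell$. Then $\varsigma X'\ge1/2$ and $|G_2'|\le2\delta$. Monotonicity of $G^\top PG$ gives $XX'\le2\delta|G_2|$, hence $\varsigma X\le4\delta|G_2|$. Also, $\varsigma X+4\delta|G_2|$ increases, because $8\delta^2<1/2$. By induction, $|X|\le4\delta|G_2|$ at all times.

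If $|G_2(t_{k+1})|\le|G_2(t_k)|$, then $X$ changes by at most $8\delta|G_2(t_k)|$ during the hold, so $\ell\le16\delta|G_2(t_k)|$. In every case,
\[
|G_2(t_{k+1})|\ge(1-32\delta^2)|G_2(t_k)| .
\]
Since $32\delta^2=64/\kappa\le1/2$, the factor is at least $e^{-128/\kappa}$.
\end{pf}

Part (ii) covers every design produced by the LMIs of \cite{Luo}, with a full or a diagonal gain.

\begin{remark}
Theorem~\ref{th:tan} needs some restriction on $N$. Two vertices can be diagonalized by one congruence. The coordinates of $G$ can then be driven to zero one at a time, so $\Rt=0$ for $N\le2$. For $N=3$, only the upper bound is proved here.
\end{remark}

\subsection{Secant Model}
In \eqref{eq:sec}, old samples remain informative, because $\theta^*$ does not move. Define
\[
E(v)=\mathrm{span}\{H_1v,\dots,H_Nv\},\quad d=\max_v\dim E(v).
\]
Clearly $d\le\min\{n,N\}$. The next lemma shows that one distant sample reduces the search to $d$ dimensions.

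\begin{lemma}\label{le:up}
On every polytope, some periodically sampled co-design for \eqref{eq:sec} has cost at most $2.2d$.
\end{lemma}
\begin{pf}
A change of coordinates, which preserves $d$ and costs, gives $I\preceq H_i\preceq\kappa I$. One transmission moves $\hat\theta$ to any chosen point, where $G$ is then sampled.

Fix a unit vector $v_0$ with $\dim E(v_0)=d$. Some $d$ of the vectors $H_iv$ remain independent near $v_0$, and they span $E(v)$ because $d$ is maximal. So the orthogonal projector $\Pi(v)$ onto $E(v)$ is continuous at $v_0$. Given $0<\eps<1/(2\kappa^2)$, choose $L>1$ such that
\[
\|v-v_0\|\le1/L\ \Longrightarrow\ \|\Pi(v)-\Pi(v_0)\|\le\eps/(2\kappa).
\]
The design works in rounds. A round starts from known $c$ and $r$ with $\|\theta^*-c\|\le r$. Initially $c=\hat\theta(0)$ and $r=\|G(0)\|$.

\emph{Step 1: a distant sample.} At $x=c+Lrv_0$, sample $g=H(x-\theta^*)$. Choose any $H'\in\cH$ and $z$ with $\|z-c\|\le r$ and $g=H'(x-z)$. The true pair shows that this is possible. Then
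\[
H'(\theta^*-z)=(H-H')(x-\theta^*)\in E(x-\theta^*).
\]
This vector has norm at most $2\kappa r$, and $(x-\theta^*)/(Lr)$ is within $1/L$ of $v_0$. So the vector is within $\eps r$ of $E(v_0)$. Hence $\theta^*$ is within $\eps r$ of the known $d$-dimensional affine space
\[
A=z+(H')^{-1}E(v_0).
\]

\emph{Step 2: centers of gravity \cite{Lev,New}.} Let $\mathcal B\subset A$ be the ball of radius $\eps r$ about the projection of $\theta^*$ on $A$. Let $\mathcal C_0\subset A$ be the ball of radius $3r$ about $z$, which contains $\mathcal B$. Sample the gradient $g_j$ at the centroid $x_j$ of $\mathcal C_j$. If $\|g_j\|\le2\kappa^2\eps r$, end the round and replace $(c,r)$ by $(x_j,2\kappa^2\eps r)$.

Otherwise $D=\|x_j-\theta^*\|>2\kappa\eps r$, and every $x'\in\mathcal B$ satisfies
\[
g_j^\top(x_j-x')\ge D^2-2\kappa\eps rD>0 .
\]
So $\mathcal C_{j+1}=\{x'\in\mathcal C_j:g_j^\top(x_j-x')\ge0\}$ contains $\mathcal B$ and is cut from $\mathcal C_j$ by a hyperplane of $A$ through the centroid. By Gr\"unbaum's theorem \cite{Gru}, either side of such a hyperplane holds at most the fraction $1-1/e$ of the volume of a convex body. There are therefore at most $2.19\,d\ln(3/\eps)$ cuts in a round.

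All points sampled in a round are within $(L+5)r$ of $\theta^*$. Thus \eqref{eq:cost} holds with
\[
R=\frac{2.19\,d\ln(3/\eps)+2}{\ln\big(1/(2\kappa^2\eps)\big)},
\]
which is below $2.2d$ for small $\eps$.
\end{pf}

The excursion factor $L$, and hence the constant $C$ in \eqref{eq:cost}, depends on the polytope and may be large.

For the converse, the gradient must hide almost all coordinates of $\theta^*$, using few vertices. Fix $m\ge1$ and $n_0=2m+2$. Call the indices $1,2$ \emph{hubs} and the others \emph{ordinary}. Set
\begin{gather*}
D=\lfloor\log_2m\rfloor+1,\quad\eps=24^{-D},\quad\delta=\eps/4,\\
\beta=n_0/\delta^2,\quad\Gamma=2(n_0+3)\beta/\eps .
\end{gather*}
Let $\mathcal F$ consist of all coordinate vectors, together with $\be_i\pm\delta\be_l$ and $\be_l\pm\delta\be_i$ for each hub $i$ and ordinary $l$. The polytope
\[
\cH^{(m)}=\mathrm{co}\big(\{I\}\cup\{I+\Gamma ff^\top:f\in\mathcal F\}\big)
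\]
has at most $18m+3$ vertices. Since $\eps^{-3}\le24^3m^{14}$, its size is at most $1+2\Gamma\le(18m)^{16}$.

\begin{lemma}\label{le:mask}
Let $r>0$, $\|z-c\|_\infty\le r$ and $v=x-z$, with $\max\{|v_1|,|v_2|\}\ge\eps r$. Let an index set $\mathcal I$ contain an ordinary index, and suppose that, for some signs $\varsigma_l$,
\[
\varsigma_lv_l\ge\eps r\ \ (l\in\mathcal I),\qquad|v_l|\le2r\ \ (l\notin\mathcal I).
\]
Then the vector
\begin{equation}\label{eq:mask}
g=x-c+\beta r\sum\nolimits_{l\in\mathcal I}\varsigma_l\be_l
\end{equation}
equals $Hv$ for some $H\in\cH^{(m)}$.
\end{lemma}
\begin{pf}
Call $f\in\pm\mathcal F$ usable if $f^\top v\ge\eps r/2$. It suffices to write $g-v=\sum_f\tau_ff$ over usable vectors, with $\tau_f\ge0$ and $\sum_f\tau_f\le\Gamma\eps r/2$. Indeed,
\[
H=I+\sum\nolimits_f\frac{\tau_f}{f^\top v}ff^\top
\]
then belongs to $\cH^{(m)}$ and maps $v$ to $g$.

Let $i$ be the first hub with $|v_i|\ge\eps r$, and $j$ the first ordinary index in $\mathcal I$. For ordinary $l\notin\mathcal I$, both vectors $\mathrm{sgn}(v_i)\be_i\pm\delta\be_l$ are usable. Subtract nonnegative multiples of them from $z-c$ to cancel these coordinates. The total weight used and the sum norm of the remainder are each at most $n_0r/\delta$.

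For hubs $l\notin\mathcal I$, both vectors $\varsigma_j\be_j\pm\delta\be_l$ are usable. Cancel these coordinates in the same way, with total weight at most $\beta r$. The new remainder $\zeta$ is supported on $\mathcal I$, and $\|\zeta\|_1\le\beta r$.

What is left of $g-v$ is $\zeta+\beta r\sum_{l\in\mathcal I}\varsigma_l\be_l$. This is a nonnegative combination of the usable vectors $\varsigma_l\be_l$, with weight at most $(n_0+1)\beta r$. All weights add up to at most $(n_0+3)\beta r=\Gamma\eps r/2$.
\end{pf}

\begin{theorem}\label{th:sec}
Let $\mu=\min\{n,N\}$. Every $\cH\in\mathcal P(n,N,\kappa)$ has $\Rs(\cH)\le2.2\mu$. If $\mu\ge21$ and $\kappa\ge\mu^{16}$, then
\[
\frac{\mu}{121}\le\sup_{\cH\in\mathcal P(n,N,\kappa)}\Rs(\cH)\le2.2\mu .
\]
\end{theorem}
\begin{pf}
The upper bound is Lemma~\ref{le:up}. For the lower bound, take $\cH^{(m)}$ with $m=\lfloor(\mu-3)/18\rfloor\ge\mu/38$. Surplus coordinates receive an identity block and a zero component of $\theta^*$, and are ignored below. Fix any co-design.

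\emph{Step 1: nested boxes.} Split the coordinates into the hub pair and $m$ ordinary pairs. The \emph{stages} are the time sets $\{0\},(t_0,t_1],(t_1,t_2],\dots$, grouped into \emph{epochs} $i=0,1,\dots$ of $m$ stages each. During a stage, $\hat\theta$ stays on a line that is determined before the stage begins. If the projection of this line on a pair is a point, replace that projection by any line through the point. All distances below are in the maximum norm.

At the start of epoch $i$, each pair has a closed square of side $r_i=24^{-i}$, divided into $24^2$ cells of side $r_{i+1}$. A planar line is at distance less than $r_{i+1}$ from at most a quarter of the cells. To see this, exchange the axes so that its slope has modulus at most one. Its height then varies by at most $3r_{i+1}$ over three adjacent columns, so it is that close to at most six cells in each column.

Before the $j$-th stage of epoch $i$, replace the square of the $j$-th ordinary pair by a cell at distance at least $r_{i+1}$ from the projected line.

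The hub square is replaced by a cell at the end of each epoch. This cell is chosen by a weighting argument of Erd\H{o}s--Selfridge type \cite{ES}, in a nested-set game like that of \cite{Sch}. At the start of epoch $i$, call a line from an epoch $i'<i$ \emph{close} if its hub projection is at distance less than $r_i$ from the hub square. Give it weight $2^{i-i'}$, and let $\Phi_i$ be the total weight of the close lines.

Only these lines and the $m$ new ones can be close one epoch later. Each is so for at most a quarter of the cells. Hence some cell gives
\[
\Phi_{i+1}\le\tfrac14\cdot2(\Phi_i+m),
\]
and we choose it. Since $\Phi_0=0$, always $\Phi_i\le m<2^D$. So no line of epoch $i$ is close at the start of epoch $i+D$.

Let $\theta^*$ be the common point of the nested boxes formed by the squares. Throughout epoch $i$,
\begin{equation}\label{eq:hub}
\max\{|\tilde\theta_1|,|\tilde\theta_2|\}\ge r_{i+D}=\eps r_i .
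\end{equation}

\emph{Step 2: the gradient signal.} During epoch $i$, let $G(t)$ be the vector \eqref{eq:mask}, with $x=\hat\theta(t)$, $r=r_i$ and $c$ the center of the current box. Let $\mathcal I$ consist of the indices $l$ for which $x_l$ is at distance at least $r_{i+1}$ from the $l$-th interval of that box, and put $\varsigma_l=\mathrm{sgn}(x_l-c_l)$. This signal does not depend on later choices, so Steps 1 and 2 can be carried out together, stage by stage.

The choice of the ordinary cell puts an ordinary index in $\mathcal I$. For $l\in\mathcal I$ we have $\varsigma_l\tilde\theta_l\ge r_{i+1}\ge\eps r_i$. For $l\notin\mathcal I$ we have $|\tilde\theta_l|\le2r_i$. By \eqref{eq:hub} and Lemma~\ref{le:mask} with $z=\theta^*$,
\[
G(t)=H(t)\tilde\theta(t),\qquad H(t)\in\cH^{(m)}.
\]
The formulas in that lemma make $H$ measurable. Every hold does end. Otherwise the boxes could be completed using arbitrary further lines, which would give a solution of \eqref{eq:sec} with an endless hold.

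\emph{Step 3: the count.} The time $t_k$ lies in epoch $i=\lfloor k/m\rfloor$. Since $H\succeq I$ and $\mathcal I$ is nonempty,
\[
\|G(t_k)\|\ge\|\tilde\theta(t_k)\|\ge r_{i+1}\ge24^{-1-k/m}.
\]
The cost is therefore at least $m/\ln24\ge\mu/121$.
\end{pf}

\section{Examples}
The values in this section are derived analytically.

\emph{Uncertain scale.} The example of \cite{Luo} has the vertices $(1\mp\bar\sigma)\bar H$, with a fixed $\bar H\succ0$ and $0\le\bar\sigma<1$. Here $\lambda=(1+\bar\sigma)/(1-\bar\sigma)$, so every time-triggered design for \eqref{eq:tan} costs at least $\bar\sigma/(1-\bar\sigma)$. On the other hand, $\Lambda_{12}\Lambda_{21}=1$, so $\rho=2$. Design \eqref{eq:design} halves the gradient at every transmission, for every $\bar\sigma$. The growth of the LMI objective with $\bar\sigma$ observed in \cite{Luo} thus does not mean that a given accuracy requires more transmissions.

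\emph{Uncertain coupling.} On the four-vertex polytope $\cH_2$, the proof of Theorem~\ref{th:tan} and \eqref{eq:rho} give
\[
\sqrt\kappa/12\le\Rt(\cH_2)\le4\sqrt\kappa .
\]
Comparing the quadratic forms of $H_1^+$ and $H_2^+$ at $f_1$ gives $\lambda\ge\kappa/4$. Time-triggered designs therefore cost at least $(\kappa-4)/8$, and quadratically certified designs at least $\kappa/128$. The advantage of \eqref{eq:design} over both is unbounded as $\kappa$ grows.

\emph{Affine uncertainty.} Let $H=H_0+\sum_{j=1}^s\sigma_jA_j$, with $\sigma_j\in[0,1]$ and $0\preceq A_j\preceq(\kappa-1)H_0$. This family may have $2^s$ vertices, but it lies in the convex hull of $H_0$ and the matrices $H_0+sA_j$. Hence $\Rt\le(s+1)\sqrt{s\kappa}$ and $\Rs\le2.2(s+1)$ in every dimension.

\section{Conclusion}
The worst-case communication cost of a Hessian polytope was determined, up to absolute constants and in the stated parameter ranges, over all deterministic causal gains and triggers. It is $\min\{\kappa,N\sqrt\kappa\}$ in the tangent model and $\min\{n,N\}$ in the secant model. In both, the number of vertices enters linearly until a classical bound takes over. The $N\sqrt\kappa$ design needs no memory and remains valid in the dithered loop.

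The lower bounds let the curvature vary in time. They do not apply to a constant quadratic map, which finitely many exact gradients identify. For a time-invariant nonlinear map, both upper bounds hold, but the sharp dependence on $N$ remains open. So do the tangent model with three vertices and the secant model with moderate $\kappa$.

\end{document}
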